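# A Short Proof of Sublinear Regret for Safe Lifelong Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe lifelong policy search shares a latent basis among many control tasks while keeping each policy in a prescribed region. Bou Ammar, Tutunov and Eaton (2015) state that this learner has regret $\mathcal O(\sqrt R)$ over $R$ rounds. However, their proof needs a long chain of norm estimates, and it treats a non-convex decision set as convex. We give a short, self-contained proof that compares two consecutive iterates with a midpoint. It establishes the bound for the exact update, with the true policy losses and the non-convex decision set. It also establishes the bound for the linearized update on convex sets, which is the case that the original argument supports. For the linearized update on the non-convex set, we show that the bound is false.

## 1. Introduction

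A lifelong reinforcement learner meets tasks one after another and reuses what it has learned. Bou Ammar et al. (2015), whom we abbreviate BTE, write each policy as a shared basis times a coefficient vector. They impose safety constraints on the product and fit both factors by following the regularized leader. Their Theorem 1 asserts regret $\mathcal O(\sqrt R)$.

Their proof, the only one we know, uses five lemmas to bound gradients, pseudo-inverses and iterates, together with a regret inequality from online convex optimization. That inequality needs consecutive iterates to be close. On a non-convex set they can be far apart, so quoting a textbook regret bound does not give a shorter proof. Results on hidden-convex losses (Ghai et al., 2022; Barakat et al., 2026) do not apply either, since they require an invertible reparameterization.

In this paper, we replace these estimates by a *midpoint comparison*. In the setting that BTE's argument supports, the whole proof is one elementary lemma and one paragraph. Two more short lemmas handle the true losses on the non-convex set, without estimating any gradient. The reason is that two feasible factorizations cannot always be averaged, but their policies can. BTE describe both an exact and a linearized update. We prove the theorem in full for the first, and show that it fails for the second without a further hypothesis such as convexity.

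The ingredients come from earlier work. Lemma 1 builds on the be-the-leader argument (Kalai & Vempala, 2005), whose use with linear losses is standard (Shalev-Shwartz, 2012). Lemma 2 concatenates factors, as in convex matrix factorization (Bach et al., 2008); related convexity results are known in multi-task learning (Argyriou et al., 2008; Jacob et al., 2008). Lemma 3 is closest to the determinant analysis of follow-the-leader by Hazan et al. (2007), and uses an inequality found in Abbasi-Yadkori et al. (2011). Our contribution is to combine these into a short proof for this learner. No outside result beyond elementary linear algebra and calculus is assumed.

## 2. Background

### 2.1 Reinforcement Learning

Each task $t$ in a finite set $\mathcal T$ has a Gaussian policy. In state $x$, it draws an action $a\sim\mathcal N(\alpha_t^{\mathsf T}\Phi(x),\sigma_t^2)$, where $\alpha_t\in\mathbb R^d$. In round $j$, a task $t=t_j$ supplies $n_t$ trajectories of length $M_t$. BTE's loss is their average negative log-likelihood. Up to an additive constant, which affects neither updates nor regret, it equals

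$$
l_j=\frac1{2n_t\sigma_t^2}\sum_{i=1}^{n_t}\sum_{m=0}^{M_t-1}\Big(a_m^{(i)}-\alpha_t^{\mathsf T}\Phi\big(x_m^{(i)}\big)\Big)^2. \tag{1}
$$

### 2.2 Online Learning & Regret Analysis

The learner commits to $\theta_j$ and then sees a loss $f_j$. Its regret against a comparator $u$ is

$$
\mathfrak R_R(u)=\sum_{j=1}^R\big(f_j(\theta_j)-f_j(u)\big).
$$

Tasks and trajectories may be chosen adversarially. Unmarked norms are Euclidean for vectors and spectral for matrices.

## 3. Safe Lifelong Policy Search

The policies are $\alpha_t=Ls_t$, where $L\in\mathbb R^{d\times k}$ is shared and $s_t$ is column $t$ of $S\in\mathbb R^{k\times|\mathcal T|}$. Task $t$ requires $A_t\alpha_t\le b_t$, with slack of norm at most $c_{\max}$. Its safe policies therefore form the closed convex set

$$
P_t=\{\alpha:\ A_t\alpha\le b_t,\ \ \|b_t-A_t\alpha\|\le c_{\max}\}.
$$

Fix $0<p\le q$. After $r$ rounds, the feasible set for $\theta=(L,S)$ is

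$$
\mathcal K_r=\{(L,S):\ pI\preceq LL^{\mathsf T}\preceq qI,\ \ Ls_t\in P_t\text{ for }t\in\{t_1,\dots,t_r\}\}.
$$

Let $\mathcal K\subseteq\mathcal K_R$ be the set obtained by imposing the constraints of all tasks. We take it to be nonempty. Since $LL^{\mathsf T}$ is nonsingular, this forces $k\ge d$. Section 6.2 discusses narrower bases.

**Assumption 1.** Actions satisfy $|a|\le u_{\max}$, features satisfy $\|\Phi(x)\|\le\Phi_{\max}$, and each $A_t\in\mathbb R^{d\times d}$ is invertible.

The two bounds are BTE's Assumption 1. They use invertibility in proving their Lemma 1, where they form $(A_t^{\mathsf T}A_t)^{-1}$. It implies that every safe policy has norm at most

$$
\rho=\max_t\|A_t^{-1}\|\,(\|b_t\|+c_{\max}).
$$

### 3.1 Online Formulation

The regularizer is $\Omega_0(\theta)=\mu_1\|S\|_{\mathsf F}^2+\mu_2\|L\|_{\mathsf F}^2$, with $\mu_1,\mu_2>0$. Stack the policies into $w(\theta)=\operatorname{vec}(LS)\in\mathbb R^{d|\mathcal T|}$. Then Eq. (1) reads

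$$
l_j(\theta)=\|X_jw(\theta)-y_j\|^2,
$$

where $X_j$ and $y_j$ list the scaled features and actions. For $t=t_j$, their norms are at most $\Phi_{\max}\sqrt{M_t/2}/\sigma_t$ and $u_{\max}\sqrt{M_t/2}/\sigma_t$.

Call round $j$ a *repeat* if $t_j$ has appeared before. At most $|\mathcal T|$ rounds are not repeats, and

$$
\mathcal K_j\subseteq\mathcal K_{j-1}\quad(j\ge2),\qquad\text{with equality when }j\text{ is a repeat.} \tag{2}
$$

All our proofs also apply if every constraint is imposed from the start, so that $\mathcal K_r=\mathcal K$.

## 4. Online Learning Method

Let $\Omega_r=\Omega_0+\eta\sum_{j\le r}f_j$. BTE consider two choices of $f_j$:

- The **exact update** (their Eqs. (7)–(8)) uses $f_j=l_j$.
- The **linearized update** (their Eqs. (9)–(10)) uses $f_j(\theta)=l_j(\theta_j)+\langle\nabla l_j(\theta_j),\theta-\theta_j\rangle$.

The learner finds an unconstrained minimizer $\tilde\theta$ of $\Omega_r$ and projects it onto $\mathcal K_r$ in the Bregman divergence of $\Omega_r$. For linearized losses, this is also the divergence of $\Omega_0$. Since $\nabla\Omega_r(\tilde\theta)=0$, the divergence equals $\Omega_r(\theta)-\Omega_r(\tilde\theta)$. The two steps therefore amount to

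$$
\theta_{r+1}\in\arg\min_{\theta\in\mathcal K_r}F_r(\theta),\qquad F_r=\frac{\Omega_0}{\eta}+\sum_{j\le r}f_j. \tag{3}
$$

A minimizer exists because $\mathcal K_r$ is closed and $F_r$ is continuous and coercive. Ties may be broken arbitrarily. As in BTE's analysis, we study the minimizers themselves and leave aside the error of a numerical solver.

## 5. Theoretical Guarantees

We now state and prove the regret bound.

**Theorem 1 (Sublinear Regret).** *Let Assumption 1 hold. Take $\eta=1/\sqrt R$ and $\theta_1=(\operatorname{diag}_k(\zeta),0)$, with $p\le\zeta^2\le q$.*

*(a) The exact update satisfies, uniformly over $u\in\mathcal K$,*

$$
\sum_{j=1}^R\big(l_j(\theta_j)-l_j(u)\big)\le\mathcal O(\sqrt R).
$$

*(b) Replace the $\mathcal K_r$ by any nonempty closed convex sets that satisfy Eq. (2) and lie in a ball independent of $R$. Then the linearized update satisfies $\mathfrak R_R(u)\le\mathcal O(\sqrt R)$, uniformly over $u\in\mathcal K_R$.*

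**Proof Roadmap:** The regret is controlled by the one-round gains

$$
\delta_j=f_j(\theta_j)-f_j(\theta_{j+1})
$$

(Sect. 5.1). For exact losses, averaging policies shows that a large gain forces a determinant to grow (Sect. 5.2). For linearized losses, the ordinary midpoint bounds the gain directly (Sect. 5.3).

### 5.1 Bounding the Regret by the Gains

The first lemma uses only Eqs. (2) and (3), so it serves both parts.

**Lemma 1.** *For $u\in\mathcal K_R$,*

$$
\mathfrak R_R(u)\le\sqrt R\,\Omega_0(u)+\sum_{j=1}^R\delta_j. \tag{4}
$$

*For $j\ge2$ and every $\bar\theta\in\mathcal K_j$,*

$$
F_j(\theta_j)+F_j(\theta_{j+1})-2F_j(\bar\theta)\le\delta_j. \tag{5}
$$

*Proof.* For $j\ge2$, we have $\theta_{j+1}\in\mathcal K_{j-1}$, so

$$
F_{j-1}(\theta_j)\le F_{j-1}(\theta_{j+1})=F_j(\theta_{j+1})-f_j(\theta_{j+1}).
$$

Summing these inequalities and $f_1(\theta_2)\le F_1(\theta_2)$ gives $\sum_jf_j(\theta_{j+1})\le F_R(\theta_{R+1})\le F_R(u)$, which is Eq. (4). The same display says that $F_j(\theta_j)-F_j(\theta_{j+1})\le\delta_j$. Together with $F_j(\bar\theta)\ge F_j(\theta_{j+1})$, this gives Eq. (5). ∎

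### 5.2 Bounding the Gains for Exact Losses

The midpoint of two feasible points may be infeasible: $(L,S)$ and $(-L,-S)$ average to zero. The next lemma provides a substitute.

**Lemma 2.** *For $\theta,\theta'\in\mathcal K_r$, there is $\bar\theta\in\mathcal K_r$ with*

$$
w(\bar\theta)=\tfrac12\big(w(\theta)+w(\theta')\big),\qquad\Omega_0(\bar\theta)\le\tfrac12\big(\Omega_0(\theta)+\Omega_0(\theta')\big).
$$

*Proof.* Put

$$
L_+=\tfrac1{\sqrt2}\begin{bmatrix}L&L'\end{bmatrix},\qquad S_+=\tfrac1{\sqrt2}\begin{bmatrix}S\\S'\end{bmatrix}.
$$

Since $L_+$ has $d\le k$ rows, we can choose $Q\in\mathbb R^{2k\times k}$ with orthonormal columns whose span contains those rows. Then $L_+QQ^{\mathsf T}=L_+$. For $\bar L=L_+Q$ and $\bar S=Q^{\mathsf T}S_+$, it follows that

$$
\bar L\bar S=\tfrac12(LS+L'S'),\qquad\bar L\bar L^{\mathsf T}=\tfrac12(LL^{\mathsf T}+L'L'^{\mathsf T}).
$$

The constraints are convex in these two products, so $(\bar L,\bar S)\in\mathcal K_r$. The bound on $\Omega_0$ follows from $\|\bar L\|_{\mathsf F}=\|L_+\|_{\mathsf F}$ and $\|\bar S\|_{\mathsf F}\le\|S_+\|_{\mathsf F}$. ∎

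Write $w_j=w(\theta_j)$. We have $w_1=0$. In Eq. (3), a column of $S$ that is not yet constrained appears only in the regularizer, so it is set to zero. Every policy in $w_j$ is thus safe or zero, and $\|w_j\|\le\rho\sqrt{|\mathcal T|}$. Hence there is a constant $B\ge1$, independent of $R$, with

$$
\|w_i\|\le B,\qquad\|X_j\|\le B,\qquad\|X_jw_i-y_j\|\le B\qquad\text{for all }i,j.
$$

Define $V_j=I/R+\sum_{i\le j}X_i^{\mathsf T}X_i$.

**Lemma 3.** *If round $j$ is a repeat and $\delta_j\ge1/R$, then*

$$
\delta_j\le24B^4\log\frac{\det V_j}{\det V_{j-1}}.
$$

*Proof.* Both $\theta_j$ and $\theta_{j+1}$ lie in $\mathcal K_j$. Take $\bar\theta$ from Lemma 2 and put $\Delta=w_j-w_{j+1}$. In the left side of Eq. (5), the regularizer contributes a nonnegative amount. Each loss $l_i$ contributes $\frac12\|X_i\Delta\|^2$, by the parallelogram law. Therefore

$$
\Delta^{\mathsf T}V_j\Delta\le4B^2/R+2\delta_j\le6B^2\delta_j.
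$$

Factoring $\delta_j$ as a difference of squares gives $\delta_j\le2B\|X_j\Delta\|$. In particular $\Delta\ne0$, and

$$
\frac{\det V_{j-1}}{\det V_j}\le\frac{\Delta^{\mathsf T}V_{j-1}\Delta}{\Delta^{\mathsf T}V_j\Delta}=1-\frac{\|X_j\Delta\|^2}{\Delta^{\mathsf T}V_j\Delta}\le1-\frac{\delta_j}{24B^4}.
$$

The first inequality holds because the eigenvalues of $V_j^{-1/2}V_{j-1}V_j^{-1/2}$ lie in $(0,1]$, so their product is at most the smallest of them. Now take logarithms and use $\log(1-x)\le-x$. ∎

### 5.3 Completing the Proof of Theorem 1

**Part (a).** A round that is not a repeat has $\delta_j\le l_j(\theta_j)\le B^2$. The rounds with $\delta_j<1/R$ contribute at most $1$ in total. Lemma 3 covers the rest. The determinants are nondecreasing, and $V_R\preceq(1+B^2R^2)V_0$, so telescoping in Eq. (4) gives

$$
\mathfrak R_R(u)\le\sqrt R\,\Omega_0(u)+24B^4d|\mathcal T|\log(1+B^2R^2)+B^2|\mathcal T|+1.
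$$

For uniformity in $u=(L,S)\in\mathcal K$, replace $S$ by $L^{\mathsf T}(LL^{\mathsf T})^{-1}LS$. This preserves the policies, hence feasibility and losses, and it gives $\Omega_0(u)\le\mu_1|\mathcal T|\rho^2/p+\mu_2qd$.

**Part (b).** Let $D$, independent of $R$, bound the Euclidean norms of $\theta_1$ and of all feasible points. The losses $l_j$ are quartic polynomials with uniformly bounded coefficients, so $\|\nabla l_j(\theta_j)\|\le G$ for a constant $G$. With $\Delta=\theta_j-\theta_{j+1}$, every round has $\delta_j\le G\|\Delta\|\le2GD$.

In a repeat, apply Eq. (5) to the ordinary midpoint of $\theta_j$ and $\theta_{j+1}$. The affine losses cancel. With $\mu=\min(\mu_1,\mu_2)$, we obtain

$$
\tfrac12\mu\sqrt R\,\|\Delta\|^2\le\delta_j\le G\|\Delta\|,
$$

so $\delta_j\le2G^2/(\mu\sqrt R)$. Eq. (4) now gives

$$
\mathfrak R_R(u)\le\big(\Omega_0(u)+2G^2/\mu\big)\sqrt R+2GD|\mathcal T|,
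$$

where $\Omega_0(u)\le\max(\mu_1,\mu_2)D^2$. ∎

## 6. Limits of the Guarantee

The proof of Theorem 1 is complete. This section shows that other natural readings of BTE's statement are false.

### 6.1 Linearization on the Non-Convex Set

BTE's proof applies the linearized update to $\mathcal K$ itself and asserts that consecutive iterates are $\mathcal O(\eta)$ apart. Both that step and its conclusion can fail.

**Proposition 1.** *There is an instance of Section 3 on which the linearized update, with the step size and initialization of Theorem 1, has regret $\Omega(R)$ in both the exact and the linearized losses.*

*Proof.* Take $d=k=|\mathcal T|=1$, $p=q=\zeta=1$ and $\mu_1=\mu_2=\frac12$. Let $A=b=1$ and $c_{\max}=5$. The safe policies are $\alpha=Ls\in[-4,1]$, so

$$
\mathcal K=\big(\{1\}\times[-4,1]\big)\cup\big(\{-1\}\times[-1,4]\big).
$$

Use the loss $\frac12(2-Ls)^2$ in every round, and let $R\ge36$. By Eq. (3), $\theta_j=(L_j,s_j)$ is a point of $\mathcal K$ nearest to $z_j$, where

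$$
z_1=0,\qquad z_{j+1}=z_j+\eta\,(2-L_js_j)\,(s_j,L_j).
$$

Break ties toward $L=1$. If $z_j=(x,y)$ has nonnegative coordinates, the round is of one of two kinds:

- *Positive:* $L=1$ and $s=\min(y,1)$.
- *Negative:* $L=-1$, $y>1$ and $s=\min(y,4)$.

The coordinate $x$ does not decrease. The coordinate $y$ decreases only in negative rounds, by at most $6\eta\le1$. So both stay nonnegative.

Put $\Psi=3y-2x$, which starts at $0$. A positive round raises $\Psi$ by $\eta(2-s)(3-2s)\ge\eta$. A negative round lowers it by $\eta(2+s)(3+2s)\le66\eta$. In a positive round, $(1,s)$ is at least as near to $(x,y)$ as $(-1,4)$ is, so

$$
x+y\ge x+ys-s^2/2\ge-x+4y-8.
$$

Thus $\Psi\le8$ at the start of every positive round.

Let $N$ be the number of negative rounds. Round 1 is positive, and at the last positive round we get $\eta(R-N-1)-66\eta N\le8$. Hence

$$
N\ge(R-1-8\sqrt R)/67.
$$

Against $u=(1,1)$, the exact regret of a round is $\frac12((2-\alpha)^2-1)$, and the linearized regret is $(2-\alpha)(s+L-2\alpha)$. Both are nonnegative in positive rounds and at least $4$ in negative rounds. Both totals are therefore at least $4N=\Omega(R)$. ∎

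BTE's Algorithm 1 can also be read as minimizing the exact objective without constraints and then projecting in the divergence of $\Omega_0$. This fails on the same set with the loss $\frac12(100-Ls)^2$. For $r\ge\sqrt R$, the unconstrained minimizers are $\pm(a,a)$, where $a^2=100-\sqrt R/r\ge99$. Their projections are $\pm(-1,4)$. The learner then plays $\alpha=-4$ in every remaining round, although $\alpha=1$ is optimal.

### 6.2 Narrow Bases

One could allow $k<d$ by constraining $L^{\mathsf T}L$ in place of $LL^{\mathsf T}$. The bound then fails for every deterministic learner, by an adversary of the kind used in online principal component analysis (Warmuth & Kuzmin, 2008).

**Proposition 2.** *With the constraint $L^{\mathsf T}L=1$, there is an instance with $d=|\mathcal T|=2$ and $k=1$ on which every deterministic learner can be forced to have regret at least $R/16$ in the exact losses.*

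*Proof.* Take $A_t=I$, $b_t=(1,1)$ and $c_{\max}=2$, so that $0$, $e_1$ and $e_2$ are safe. With $W=LS$, give the two tasks the losses

$$
(W_{11}-1)^2+9W_{21}^2\qquad\text{and}\qquad(W_{22}-1)^2+9W_{12}^2.
$$

Both have the form of Eq. (1). If both were below $9/16$, then $W_{11},W_{22}>\frac14>|W_{12}|,|W_{21}|$. This would give $\det W>0$, which is impossible for $k=1$. The adversary can therefore always present a task with loss at least $9/16$.

Let $t$ be the more frequent task. The comparator with $L=e_t$, $s_t=1$ and the other coefficient zero has total loss at most $R/2$. ∎

## 7. Conclusion

We proved the $\mathcal O(\sqrt R)$ regret bound for safe lifelong policy search by a midpoint comparison. Averaging policies lets the argument cover the true losses and the non-convex constraints, and shows that everything beyond the regularization term costs only $\mathcal O(\log R)$. The linearized update obeys the $\mathcal O(\sqrt R)$ bound on bounded convex sets, but can have linear regret on the original feasible set.
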